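\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\def\bs{\boldsymbol}
\DeclareMathOperator{\Poiss}{Poiss}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\DTV}{d_{\rm TV}}
\newcommand{\PP}{\mathbb{P}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}

\title{\bf Sharp Lower and Upper Bounds for the Density Ratio of Poisson Binomial versus Poisson Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Q$ be the law of a sum of independent Bernoulli variables with parameters $p_i \in [0,1)$, having mean $\lambda \in (0,\infty)$ and variance $\lambda(1-\Delta)$. We show that the maximal density ratio of $Q$ with respect to the Poisson law of the same mean is at least $e^{\Delta/2}$, and that $1/2$ is the best universal constant. If the Poisson parameter may be chosen freely, the maximal ratio is still at least $e^{\kappa(\lambda)\Delta}$, and we find the optimal constant $\kappa(\lambda)$ for every $\lambda$. Finally, under the constraint $p_i \le p < 1$, the maximal ratio for equal means is largest for a binomial law, and its largest value is $\max_{n \ge 1} n!\, e^{np}/n^n$.
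\end{abstract}


\section{Introduction and main results}

Let $\bs{p} = (p_i)_{i \ge 1}$ be a sequence in $[0,1)$ whose sum $\lambda$ is positive and finite. This is assumed throughout. Let $X$ count the successes in independent trials with success probabilities $p_i$. We write $Q$ for the distribution of $X$, and
\[
	b(x) \ := \ \PP(X = x), \qquad
	\Delta \ := \ \lambda^{-1} \sum_{i \ge 1} p_i^2, \qquad
	p_* \ := \ \max_{i \ge 1} p_i .
\]
Thus $X$ has mean $\lambda$ and variance $\lambda(1 - \Delta)$. For $\mu > 0$, the Poisson distribution $\Poiss_\mu$ has weights $\pi_\mu(x) = e^{-\mu}\mu^x/x!$, and our object of study is
\[
	\rho(Q,\Poiss_\mu) \ := \ \sup_{x \ge 0} \, r_\mu(x)
	\quad\text{with}\quad
	r_\mu(x) \ := \ b(x)/\pi_\mu(x) .
\]
This is the smallest factor $C$ such that $Q(B) \le C \Poiss_\mu(B)$ for all sets $B$. It is also the expected number of proposals needed to sample from $Q$ by rejection from $\Poiss_\mu$; see \citet{DSW}. We abbreviate $r := r_\lambda$.

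\citet{DW} proved that
\begin{equation}
\label{eq:DW1}
	\rho(Q,\Poiss_\lambda) \ \le \ (1 - p_*)^{-1} ,
\end{equation}
and that
\begin{equation}
\label{eq:DW2}
	\Delta \Bigl( 1 - \frac{\Delta}{2} - \frac{\lambda}{2(1 - p_*)} \Bigr)
	\ \le \ \log \rho(Q,\Poiss_\lambda) \ \le \ \Delta
	\qquad\text{if} \ \lambda \le 1 .
\end{equation}
For $\lambda > 1$, precise lower bounds are known for binomial distributions \citep{AR,DSW}. For general $\bs{p}$, one can use the fact that $\log\rho$ dominates both the total variation distance $\DTV$ and the Kullback--Leibler divergence. The total variation bound of \citet{BH}, later refined by \citet{Sason}, gives $\log\rho(Q,\Poiss_\lambda) \ge \Delta/32$ for $\lambda \ge 1$. No uniform constant above $(2\pi e)^{-1/2} \approx 0.242$ can be reached in this way, because $\DTV(Q,\Poiss_\lambda)/\Delta$ tends to that number as $\lambda \to \infty$ and $p_* \to 0$ \citep{DP}. The Kullback--Leibler and $\chi^2$ divergences were determined up to constant factors by \citet{BCG}, and they are only of order $\Delta^2$ when $\Delta$ is small.

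\paragraph{Main results.}
Our first theorem removes the restriction $\lambda \le 1$ from the lower bound in \eqref{eq:DW2} and identifies the best universal constant.

\begin{Theorem}
\label{thm:equal}
For any sequence $\bs{p}$ in $[0,1)$ with $0 < \lambda < \infty$,
\[
	\log \rho(Q,\Poiss_\lambda)
	\ \ge \ \max \Bigl( \frac{1}{2}, \, 1 - \frac{\lambda}{2} \Bigr) \, \Delta .
\]
For each fixed $\lambda \in (0,1] \cup \mathbb{N}$, the factor in front of $\Delta$ is optimal. For any other $\lambda$, the optimal factor is at most $1/2 + 1/(8\lambda)$.
\end{Theorem}

For $\lambda \le 1$ this is strictly stronger than the lower bound in \eqref{eq:DW2}. One may hope to do better by giving up the requirement of equal means. The next result says how much can be gained. We write
\[
	k := \lfloor\lambda\rfloor, \qquad \theta := \lambda - k, \qquad
	\kappa(\lambda) \ := \ \frac{k + \theta^2}{2\lambda}
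	\ = \ \frac{1}{2} - \frac{\theta(1-\theta)}{2\lambda} .
\]

\begin{Theorem}
\label{thm:free}
For any sequence $\bs{p}$ in $[0,1)$ with $0 < \lambda < \infty$,
\[
	\inf_{\mu > 0} \, \log \rho(Q,\Poiss_\mu) \ \ge \ \kappa(\lambda) \, \Delta .
\]
For every fixed $\lambda > 0$, the factor $\kappa(\lambda)$ is optimal.
\end{Theorem}

For $\lambda \le 1$ the right hand side equals $\sum_{i \ge 1} p_i^2/2$. The minimum of $\kappa$ on $[1,\infty)$ is $\sqrt{2} - 1$, attained at $\lambda = \sqrt{2}$. In both theorems, optimality is shown by the distributions $\Bin(n,\lambda/n)$ with $n \to \infty$. It concerns bounds which are linear in $\Delta$. When $\lambda$ is large and $\Delta$ is close to one, the ratio can be much larger.

Our last theorem gives the best possible version of \eqref{eq:DW1}.

\begin{Theorem}
\label{thm:upper}
For any $p \in (0,1)$,
\[
	\max_{\bs{p} \,:\, p_* \le p} \, \rho(Q,\Poiss_\lambda)
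	\ = \ R(p) \ := \ \max_{n \ge 1} \, \frac{n! \, e^{np}}{n^n} .
\]
The maximum is attained by $Q = \Bin(n,p)$, where $n$ is the smallest positive integer with $(1 + 1/n)^n \ge e^p$.
\end{Theorem}

Here $R(p) = e^p$ for $p \le \log 2$, and Stirling's formula gives $R(p) \sim \sqrt{\pi/e} \, (1-p)^{-1/2}$ as $p \to 1$. The maximum over binomial distributions alone was studied by \citet{CFK}, and its value can be read off from the account of their work in Section~3.1 of \citet{DSW}. The new content of Theorem~\ref{thm:upper} is that unequal probabilities never lead to a larger value. We do not address the conjecture of \citet{DW} that $p_*$ may be replaced with $\Delta$ in \eqref{eq:DW1}.

\begin{Remark}[Integer means]
\label{rem:integer}
If $\lambda$ is an integer, the proof of Theorem~\ref{thm:equal} shows that
\begin{equation}
\label{eq:integer}
	\PP(X = \lambda) \ \ge \ e^{\Delta/2} \, \frac{e^{-\lambda} \lambda^\lambda}{\lambda!} ,
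\end{equation}
and the constant $1/2$ is optimal for each $\lambda$. Without the factor $e^{\Delta/2}$, this follows from the comparison with binomial distributions due to \citet{Hoeffding}. Since $\pi_\mu(\lambda) \le \pi_\lambda(\lambda)$ for all $\mu$, inequality \eqref{eq:integer} implies that $\rho(Q,P) \ge e^{\Delta/2}$ for every mixture $P$ of Poisson distributions.
\end{Remark}

\begin{Remark}[Ultra-log-concavity is not sufficient]
\label{rem:ULC}
The upper bound in \eqref{eq:DW2} was derived from concavity of $\log r$. That property alone gives no lower bound $c\Delta$ with a universal $c > 0$, if $\Delta$ is read as one minus the ratio of variance and mean. To see this, let $m \ge 2$ and $\lambda := (m!)^{1/m}$, so that $\delta := \pi_\lambda(0) = \pi_\lambda(m)$. Condition $\Poiss_\lambda$ on the set $\{1,\ldots,m\}$, and let $Z$ be the probability of this set. The resulting law has mean $\lambda$ and second factorial moment $\lambda^2 - \lambda m\delta/Z$, so $\Delta = m\delta/Z$. Its log-density ratio is constant on an interval and $-\infty$ elsewhere, hence concave. Since $\lambda \le (m+1)/2$, we have $1 - Z \le \delta \sum_{j \ge 0} 2^{-j} = 2\delta$. Therefore $\log\rho = -\log Z \le (1 - Z)/Z \le 2\Delta/m$.
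\end{Remark}

Our proofs use the stronger fact that the generating function of $Q$ has only real zeros. Like \citet{DW}, we follow the density ratios along the ray from $\bs{0}$ to $\bs{p}$. The logarithm of the maximal ratio consists of concave arcs, and the main new step is to show that the initial slopes of successive arcs never decrease. This is done in Section~\ref{sec:aux}, together with some other preparations. Section~\ref{sec:proofs} contains the proofs of the three theorems.


\section{Auxiliary results}
\label{sec:aux}

\subsection{Reduction to finitely many trials}
\label{subsec:finite}

Let $n$ be so large that $t_n := \sum_{i > n} p_i \le p_*$, and let $b_n$ be the probability mass function belonging to $(p_1,\ldots,p_n,t_n)$. This vector has sum $\lambda$, its entries are at most $p_*$, and its value of $\Delta$ converges to that of $\bs{p}$. Moreover, $b_n \to b$ pointwise. The number of successes in the trials $i > n$ equals $0$ with probability at least $1 - t_n$, and it equals $1$ with probability at least $t_n(1 - t_n)$. Hence
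\[
	b(x) \ \ge \ (1 - t_n) \, b_n(x) \quad\text{for all} \ x \ge 0 .
\]
Consequently, the inequalities in Theorems~\ref{thm:equal}--\ref{thm:upper} and in \eqref{eq:integer} need only be proved for finite sequences. After discarding zeros, we assume from now on that
\[
	\bs{p} \ = \ (p_1,\ldots,p_n) \ \in \ (0,1)^n .
\]
Then $n > \lambda$, and $b(x) > 0$ exactly for $0 \le x \le n$. We shall often use the notation
\[
	A \ := \ \Delta/\lambda \ = \ \sum_{i=1}^n (p_i/\lambda)^2
\]
and the identity
\begin{equation}
\label{eq:change}
	\log r_\mu(x) \ = \ \log r(x) + \mu - \lambda - x \log(\mu/\lambda) .
\end{equation}

\subsection{The location of the maximizers}

\begin{Proposition}
\label{prop:location}
Every maximizer $m$ of $r(\cdot)$ satisfies $m \ge 1$ and $|m - \lambda| < 1$.
\end{Proposition}

\begin{proof}[\bf Proof of Proposition~\ref{prop:location}]
Proposition~1 of \citet{DW} states that $1 \le m \le \lceil\lambda\rceil$. It remains to show that $r(x+1) > r(x)$ for integers $0 \le x \le \lambda - 1$. Let $b^{(i)}$ be the probability mass function obtained by omitting the $i$-th trial. Then
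\[
	(x+1) b(x+1) = \sum_{i} p_i b^{(i)}(x)
	\quad\text{and}\quad
	b(x) = (1 - p_i) b^{(i)}(x) + p_i b^{(i)}(x-1) ,
\]
so
\begin{equation}
\label{eq:location}
	(x+1) b(x+1) - \lambda b(x)
	\ = \ \sum_{i} p_i^2 \bigl( b^{(i)}(x) - b^{(i)}(x-1) \bigr) .
\end{equation}
By \citet{Darroch}, every mode of a sum of independent Bernoulli variables is within distance one of its mean. The mean of $b^{(i)}$ is $\lambda - p_i > x$, so its modes are at least $x$. Being log-concave, $b^{(i)}$ increases strictly up to its first mode. Thus \eqref{eq:location} is positive, which means that $r(x+1) > r(x)$.
\end{proof}

\subsection{Crossing points along a ray}

We parametrize the ray by its mean $s \in [0,\lambda]$ and define
\[
	G(s) \ := \ \prod_{i=1}^n (1 - s p_i/\lambda), \qquad
	G_x \ := \ (-1)^x G^{(x)} .
\]
For $0 \le x \le n$, Rolle's theorem shows that $G_x$ has $n - x$ real zeros $z_{xj}$, counted with multiplicity, and all of them exceed $\lambda$. As $G_x(0) > 0$, the polynomial $G_x$ is positive on $[0,\lambda]$.

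The parameter vector $(s/\lambda)\bs{p}$ has generating function $z \mapsto G(s - sz)$ and hence point probabilities $s^x G_x(s)/x!$. For $s > 0$, its log-density ratio with respect to $\Poiss_s$ at the point $x$ is therefore
\[
	L_x(s) \ := \ s + \log G_x(s) .
\]
In particular, $L_x(\lambda) = \log r(x)$ and $L_0(0) = 0$. Up to the scale of the argument, these are the functions in Section~2.3 of \citet{DW}. With
\[
	u_x(s) \ := \ \frac{G_{x+1}(s)}{G_x(s)} \ = \ \sum_{j=1}^{n-x} \frac{1}{z_{xj} - s}
\]
we have $L_x' = 1 - u_x$. Each $u_x$ is convex on $[0,\lambda]$, and $u_n \equiv 0$. For $x < n$, the function $u_x = \exp(L_{x+1} - L_x)$ is positive and strictly increasing. Taking logarithmic derivatives in $G_{x+1} = u_x G_x$ gives
\begin{equation}
\label{eq:recursion}
	u_{x+1} \ = \ u_x - u_x'/u_x \ < \ u_x .
\end{equation}

Now fix a maximizer $m$ of $r(\cdot)$. For $0 \le x < m$,
\[
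	u_x(0) \ \le \ u_0(0) \ = \ 1 \ \le \ u_{m-1}(\lambda) \ \le \ u_x(\lambda) ,
\]
so there is a unique point $s_x \in [0,\lambda]$ with $u_x(s_x) = 1$. There the graphs of $L_x$ and $L_{x+1}$ cross. By \eqref{eq:recursion}, $0 = s_0 < s_1 < \cdots < s_{m-1} \le \lambda$. For $x \ge 1$, both $x$ and $x+1$ maximize $y \mapsto L_y(s_x)$. Applying Proposition~\ref{prop:location} to $(s_x/\lambda)\bs{p}$, we obtain
\begin{equation}
\label{eq:sx}
	x \ \le \ s_x \ < \ x+1 \quad\text{for} \ 0 \le x < m .
\end{equation}
Again by \eqref{eq:recursion}, the slope with which $L_{x+1}$ leaves the crossing point is
\[
	A_x \ := \ L_{x+1}'(s_x) \ = \ u_x'(s_x) \ = \ \sum_{j} (z_{xj} - s_x)^{-2} .
\]

Points at which the logarithmic derivative of a real-rooted polynomial takes a prescribed value are familiar from the barrier method; see \citet{MSS} and \citet{LR}. Those papers bound how far such a point moves under differential operators. What we need is a comparison of the slopes at these points.

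\begin{Proposition}
\label{prop:slopes}
$A = A_0 \le A_1 \le \cdots \le A_{m-1}$.
\end{Proposition}

\begin{proof}[\bf Proof of Proposition~\ref{prop:slopes}]
The zeros of $G$ are $\lambda/p_i$, so $A_0 = A$. Fix $x \le m-2$ and put
\[
	t_j(s) \ := \ (z_{xj} - s)^{-1} \ > \ 0, \qquad
	T_\ell \ := \ \sum_j t_j^\ell .
\]
Then $T_\ell' = \ell \, T_{\ell+1}$, $u_x = T_1$ and $u_{x+1} = T_1 - T_2/T_1$. On $[s_x,s_{x+1}]$ we consider the function
\[
	M \ := \ T_2 + (T_1 - 1)^2 - 2 (T_1 - 1) \frac{T_3}{T_2} .
\]
At $s_x$ we have $T_1 = 1$, whence $M(s_x) = A_x$. At $s_{x+1}$ we have $T_1 - 1 = T_2/T_1$, so at this point
\[
	M \ = \ T_2 + \frac{T_2^2}{T_1^2} - \frac{2 T_3}{T_1}
	\ = \ u_{x+1}' \ = \ A_{x+1} .
\]
Thus it suffices to show that $M$ is non-decreasing. Differentiation yields
\begin{align*}
	M' \
	&= \ 2 T_3 + 2 (T_1 - 1) T_2 - 2 T_3
		- 2 (T_1 - 1) \frac{3 T_2 T_4 - 2 T_3^2}{T_2^2} \\
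	&= \ \frac{2 (T_1 - 1)}{T_2^2} \bigl( T_2^3 - 3 T_2 T_4 + 2 T_3^2 \bigr) .
\end{align*}
Here $T_1 \ge 1$, because $s \ge s_x$. Positivity of the $t_j$ implies that $T_3^2 \ge T_6$. By Newton's identity for the numbers $t_j^2$,
\[
	T_2^3 - 3 T_2 T_4 + 2 T_3^2
	\ \ge \ T_2^3 - 3 T_2 T_4 + 2 T_6
	\ = \ 6 \sum_{h < i < j} t_h^2 t_i^2 t_j^2 \ \ge \ 0 . \qedhere
\]
\end{proof}

Integration along the ray now leads to two lower bounds.

\begin{Proposition}
\label{prop:lower}
Let $m$ be a maximizer of $r(\cdot)$, and let $\tau := \lambda - s_{m-1} \ge 0$. Then $\lambda - m < \tau \le \lambda - m + 1$, and
\begin{equation}
\label{eq:lower.a}
	\log r(m) \ \ge \ \frac{A\lambda}{2}
		+ \frac{\tau}{2} \Bigl( 1 - \frac{r(m+1)}{r(m)} \Bigr) .
\end{equation}
Moreover, whenever $\tau \le \beta \le 1$,
\begin{equation}
\label{eq:lower.b}
	(1 - \beta) \log r(m-1) + \beta \log r(m)
	\ \ge \ \frac{A}{2} \bigl( \lambda - \tau + 2\beta\tau - \tau^2 \bigr) .
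\end{equation}
\end{Proposition}

\begin{proof}[\bf Proof of Proposition~\ref{prop:lower}]
The bounds for $\tau$ follow from \eqref{eq:sx}. Let $0 \le x < m$ and $s_x \le s \le \lambda$. The function $L_{x+1}' = 1 - u_{x+1}$ is concave, so its integral over $[s_x,s]$ is at least the value given by the trapezoidal rule. Since $L_{x+1}(s_x) = L_x(s_x)$ and $L_{x+1}'(s_x) = A_x \ge A$,
\begin{equation}
\label{eq:trapezoid}
	L_{x+1}(s) - L_x(s_x)
	\ \ge \ \frac{s - s_x}{2} \bigl( A + 1 - u_{x+1}(s) \bigr) .
\end{equation}
Taking $s = s_{x+1}$ and summing over $0 \le x \le m-2$ gives
\begin{equation}
\label{eq:crossing}
	L_{m-1}(s_{m-1}) \ \ge \ A s_{m-1}/2 \ = \ A (\lambda - \tau)/2 .
\end{equation}
Adding \eqref{eq:trapezoid} with $x = m-1$ and $s = \lambda$ proves \eqref{eq:lower.a}.

For \eqref{eq:lower.b}, let $\alpha_j := (z_{m-1,j} - s_{m-1})^{-1} > 0$. These numbers satisfy $\sum_j \alpha_j = 1$, $\sum_j \alpha_j^2 = A_{m-1} \ge A$ and $\alpha_j\tau < 1$. Factorizing $G_{m-1}$, we find that
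\[
	\log r(m-1) \ = \ L_{m-1}(s_{m-1})
		+ \sum_j \bigl( \alpha_j\tau + \log(1 - \alpha_j\tau) \bigr) ,
\]
while Jensen's inequality gives
\[
	\log \frac{r(m)}{r(m-1)} \ = \ \log \sum_j \frac{\alpha_j}{1 - \alpha_j\tau}
	\ \ge \ - \sum_j \alpha_j \log(1 - \alpha_j\tau) .
\]
Expanding the logarithms shows that the left hand side of \eqref{eq:lower.b} is at least
\[
	L_{m-1}(s_{m-1}) + \sum_j \sum_{\ell \ge 2} \alpha_j^\ell \tau^{\ell-1}
		\Bigl( \frac{\beta}{\ell-1} - \frac{\tau}{\ell} \Bigr) .
\]
All summands are non-negative because $\beta \ge \tau$, and those with $\ell = 2$ add up to at least $A(\beta\tau - \tau^2/2)$. Together with \eqref{eq:crossing} this proves \eqref{eq:lower.b}.
\end{proof}

\subsection{Binomial distributions}

For $Q = \Bin(n,\lambda/n)$ and $0 \le x \le n$,
\begin{equation}
\label{eq:bin.scores}
	\frac{r(x+1)}{r(x)} \ = \ \frac{n - x}{n - \lambda} .
\end{equation}
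If $\lambda$ and $x$ are fixed and $n \to \infty$, then
\begin{align}
\nonumber
	\log r(x) \
	&= \ \lambda + (n - x) \log(1 - \lambda/n) + \sum_{j=0}^{x-1} \log(1 - j/n) \\
\label{eq:bin.expansion}
	&= \ \frac{x - (x - \lambda)^2}{2n} + O(n^{-2}) .
\end{align}

The next statement is essentially due to \citet{CFK}. We include a proof for completeness.

\begin{Proposition}
\label{prop:binomial}
Let $p \in (0,1)$ and $R_n(p) := n! \, e^{np}/n^n$. For all $n \ge 1$,
\[
	R_n(p) \ \le \ \rho \bigl( \Bin(n,p), \Poiss_{np} \bigr) \ \le \ R(p) .
\]
\end{Proposition}

\begin{proof}[\bf Proof of Proposition~\ref{prop:binomial}]
Write $\rho$ for the ratio in question and $q := 1 - p$. A direct calculation shows that $r(x) = \pi_{nq}(n-x)/\pi_n(n)$. In particular, $r(n) = R_n(p)$, and this is the maximum of $r(\cdot)$ if $nq \le 1$. If $np \le 1$, then $\rho \le e^p = R_1(p)$ by \eqref{eq:DW2}. So we may assume that $np > 1$ and $nq > 1$.

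The function $H(y) := \log \max_\ell \pi_y(\ell) = \log \pi_y(\lfloor y\rfloor)$ is continuous on $(0,\infty)$. At non-integers its derivative is $-\{y\}/y$, where $\{y\} := y - \lfloor y\rfloor$. Hence
\[
	\log\rho \ = \ H(nq) - H(n) \ = \ \int_{nq}^n \frac{\{y\}}{y} \, dy .
\]
Note that $\int_{nq}^n \{y\} \, dy = np/2 + \{nq\}(1 - \{nq\})/2 \le 5np/8$. For $p \le 3/8$ this yields $\log\rho \le 5p/(8q) \le p = \log R_1(p)$.

Now let $p > 3/8$. The integral of $(\{y\} - 1/2)/y$ between consecutive positive integers is negative. Since $\lfloor nq\rfloor \ge 1$, it follows that
\begin{equation}
\label{eq:bin.upper}
	\log (\rho \sqrt{q}) \ = \ \int_{nq}^n \frac{\{y\} - 1/2}{y} \, dy
	\ \le \ \int_0^{1/2} \frac{t \, dt}{t + 3/2}
	\ = \ \frac{1}{2} - \frac{3}{2} \log \frac{4}{3} \ < \ 0.07 .
\end{equation}
On the other hand, let $j \ge 1$ be an integer nearest to $\nu := 1/(2q) > 4/5$, and put $y := j/\nu$. The inequality $j! \ge \sqrt{2\pi j} \, (j/e)^j e^{1/(12j+1)}$ of \citet{Robbins} gives
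\[
	\log \bigl( R_j(p) \sqrt{q} \bigr)
	\ \ge \ \frac{1}{2} \log \frac{\pi}{e} + \frac{1}{12j+1} - \frac{y - 1 - \log y}{2} ,
\]
and
\[
	\frac{y - 1 - \log y}{2} \ \le \ \frac{(y-1)^2}{4 \min(1,y)}
	\ \le \ \frac{(j - \nu)^2}{4 \min(j,\nu)^2} .
\]
The last fraction is at most $1/16$ if $j = 1$, and at most $1/(4(2j-1)^2)$ if $j \ge 2$. In both cases it is smaller than $1/(12j+1)$. Thus $\log(R_j(p)\sqrt{q}) \ge \log(\pi/e)/2 > 0.07$, and \eqref{eq:bin.upper} shows that $\rho < R_j(p)$.
\end{proof}


\section{Proofs of the main results}
\label{sec:proofs}

\begin{proof}[\bf Proof of Theorem~\ref{thm:equal}]
Let $m$ be a maximizer of $r(\cdot)$. The last term in \eqref{eq:lower.a} is non-negative, so $\log r(m) \ge A\lambda/2 = \Delta/2$. If $\lambda$ is an integer, then $m = \lambda$ by Proposition~\ref{prop:location}, which proves \eqref{eq:integer}. If $\lambda \le 1$, then $m = 1$ and $\tau = \lambda$, and \eqref{eq:lower.b} with $\beta = 1$ reads
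\[
	\log r(1) \ \ge \ A (\lambda - \lambda^2/2) \ = \ (1 - \lambda/2) \Delta .
\]

Concerning optimality, let $Q = \Bin(n,\lambda/n)$, so that $\Delta = \lambda/n$. By \eqref{eq:bin.scores}, the ratio $r(\cdot)$ is maximal at $\lceil\lambda\rceil$, and \eqref{eq:bin.expansion} implies that
\[
	\lim_{n \to \infty} \frac{\log\rho(Q,\Poiss_\lambda)}{\Delta}
	\ = \ \frac{1}{2} + \frac{\theta(1 - \theta)}{2\lambda} .
\]
This limit equals $1 - \lambda/2$ for $\lambda \le 1$ and $1/2$ for integers $\lambda$, and it never exceeds $1/2 + 1/(8\lambda)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:free}]
Write $\rho_\mu := \rho(Q,\Poiss_\mu)$. The inequality to be shown is
\begin{equation}
\label{eq:goal}
	\log\rho_\mu \ \ge \ \frac{A}{2} (k + \theta^2)
	\ = \ \frac{A}{2} \bigl( \lambda - \theta(1-\theta) \bigr)
	\quad\text{for all} \ \mu > 0 .
\end{equation}
Recall that $k + 1 \le n$. By Proposition~\ref{prop:location}, at least one of $k$ and $k+1$ maximizes $r(\cdot)$.

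\smallskip\noindent
\emph{Case 1: $k+1$ is a maximizer.}
Proposition~\ref{prop:lower} with $m = k+1$ gives $0 \le \tau \le \theta$, so \eqref{eq:lower.b} applies with $\beta = \theta$. By \eqref{eq:change} and the inequality $\mu - \lambda - \lambda\log(\mu/\lambda) \ge 0$,
\begin{align*}
	\log\rho_\mu \
	&\ge \ (1 - \theta) \log r_\mu(k) + \theta \log r_\mu(k+1) \\
	&\ge \ (1 - \theta) \log r(k) + \theta \log r(k+1) \\
	&\ge \ \frac{A}{2} (\lambda - \tau + 2\theta\tau - \tau^2)
	\ = \ \frac{A}{2} \bigl( k + \theta^2 + (\theta - \tau)(1 - \theta + \tau) \bigr) .
\end{align*}
This implies \eqref{eq:goal}.

\smallskip\noindent
\emph{Case 2: $k$ is a maximizer.}
Now $k \ge 1$ and $u := r(k+1)/r(k) \in (0,1]$. The quotients $r_\mu(x+1)/r_\mu(x) = u_x(\lambda) \lambda/\mu$ decrease in $x$. Hence $k$ maximizes $r_\mu(\cdot)$ whenever $u\lambda \le \mu \le \lambda$, and for $\mu = u\lambda$ so does $k+1$. Moreover, $\mu \mapsto \pi_\mu(x)$ increases on $(0,x]$ and decreases on $[x,\infty)$. Therefore
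\begin{align*}
	\rho_\mu \ &\ge \ r_\mu(k) \ \ge \ r_\lambda(k) \ = \ \rho_\lambda
		&& \text{if} \ \mu \ge \lambda , \\
	\rho_\mu \ &\ge \ r_\mu(k+1) \ \ge \ r_{u\lambda}(k+1) \ = \ \rho_{u\lambda}
		&& \text{if} \ \mu \le u\lambda .
\end{align*}
Thus it suffices to prove \eqref{eq:goal} for $u\lambda \le \mu \le \lambda$.

For such $\mu$ we tilt $Q$ and $\Poiss_\mu$ exponentially until their means agree. Choose $c \ge 1$ with
\begin{equation}
\label{eq:tilt}
	\sum_{i} \frac{p_i}{1 + (c-1)p_i} \ = \ \mu ,
\end{equation}
and define
\[
	\hat{p}_i := \frac{c p_i}{1 + (c-1)p_i} \in [p_i,1), \qquad
	\hat\lambda := \sum_i \hat{p}_i = c\mu, \qquad
	y := 1 - \frac{1}{c} = 1 - \frac{\mu}{\hat\lambda} .
\]
The vector $\hat{\bs{p}}$ has point probabilities $c^x b(x) \prod_i (1 - y\hat{p}_i)$, while $\pi_{\hat\lambda}(x) = c^x e^{-y\hat\lambda} \pi_\mu(x)$. So its density ratio $\hat{r}$ with respect to $\Poiss_{\hat\lambda}$ satisfies
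\begin{equation}
\label{eq:tilted.ratio}
	\log r_\mu(x) \ = \ \log \hat{r}(x)
		+ \sum_i \bigl( - \log(1 - y\hat{p}_i) - y\hat{p}_i \bigr) .
\end{equation}
In particular, $k$ maximizes $\hat{r}(\cdot)$, and Proposition~\ref{prop:location} shows that
\begin{equation}
\label{eq:tilted.mean}
	\lambda \ \le \ \hat\lambda \ < \ k+1 .
\end{equation}
We use this information in two different ways, depending on $\lambda$.

\smallskip\noindent
\emph{Case 2a: $\lambda^2 \ge k(k+1)$.}
We apply Theorem~\ref{thm:equal} to $\hat{\bs{p}}$ and use $-\log(1-t) - t \ge t^2/2$ for $t \in [0,1)$ in \eqref{eq:tilted.ratio}. Since $\sum_i \hat{p}_i^2 \ge A\lambda^2$ and $y \ge 1 - \lambda/\hat\lambda \ge 0$, this gives
\[
	\log\rho_\mu \ \ge \ \frac{1}{2} \Bigl( \frac{1}{\hat\lambda} + y^2 \Bigr) \sum_i \hat{p}_i^2
	\ \ge \ \frac{A}{2} \bigl( \lambda - \zeta(1 - \zeta) \bigr)
	\quad\text{with}\quad \zeta := \lambda - \frac{\lambda^2}{\hat\lambda} .
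\]
By \eqref{eq:tilted.mean},
\[
	0 \ \le \ \zeta \ \le \ \lambda - \frac{\lambda^2}{k+1}
	\ = \ \frac{\lambda(1 - \theta)}{k+1} \ \le \ 1 - \theta ,
\]
and our assumption on $\lambda$ gives $\zeta \le \lambda - k = \theta$ as well. Hence $\zeta(1 - \zeta) \le \theta(1 - \theta)$, and \eqref{eq:goal} follows.

\smallskip\noindent
\emph{Case 2b: $\lambda^2 < k(k+1)$.}
Let $v := 1 - \mu/\lambda \in [0,1-u]$. Proposition~\ref{prop:lower} with $m = k$ gives $\tau > \theta$, so $\log r(k) \ge (A\lambda + \theta v)/2$ by \eqref{eq:lower.a}. Together with \eqref{eq:change} we obtain
\begin{align*}
	\log\rho_\mu \
	&\ge \ \log r(k) - \lambda v - k\log(1 - v) \\
	&\ge \ \log r(k) - \theta v + k v^2/2
	\ \ge \ \bigl( A\lambda - v(\theta - kv) \bigr)/2 .
\end{align*}
It remains to verify that $v(\theta - kv) \le A\theta(1-\theta)$, and for this we may assume that $\theta - kv > 0$. Jensen's inequality with weights $p_i/\lambda$, applied to \eqref{eq:tilt}, yields $\mu/\lambda \ge 1/(1 + (c-1)\Delta)$. Equivalently, $\lambda - \mu \le \Delta(\hat\lambda - \mu)$. In view of \eqref{eq:tilted.mean}, this implies that
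\[
	v \ \le \ A (k + 1 - \mu) \ = \ A (1 - \theta + \lambda v) .
\]
Because $\lambda\theta - k(1 - \theta) = \lambda^2 - k(k+1) < 0$, we conclude that
\begin{align*}
	v (\theta - kv) \
	&\le \ A (1 - \theta + \lambda v)(\theta - kv) \\
	&= \ A \bigl( \theta(1 - \theta) + (\lambda^2 - k(k+1)) v - k\lambda v^2 \bigr)
	\ \le \ A \theta(1 - \theta) .
\end{align*}
This completes the proof of \eqref{eq:goal}.

\smallskip\noindent
\emph{Optimality.}
Let $Q = \Bin(n,\lambda/n)$ and $\mu := \lambda(n-k)/(n-\lambda)$. By \eqref{eq:bin.scores}, $r_\mu(x+1)/r_\mu(x) = (n-x)/(n-k)$, so $k$ maximizes $r_\mu(\cdot)$. Since $\mu/\lambda = 1 + \theta/n + O(n^{-2})$, formulae \eqref{eq:change} and \eqref{eq:bin.expansion} give
\[
	\log\rho_\mu \ = \ \frac{k - \theta^2}{2n} + \frac{\theta^2}{n} + O(n^{-2})
	\ = \ \bigl( \kappa(\lambda) + O(n^{-1}) \bigr) \Delta . \qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
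Fix $N \ge 1$. For $\bs{p} \in [0,p]^N$ let $F(\bs{p}) := \rho(Q,\Poiss_\lambda)$, with $F(\bs{0}) := 1$. Away from $\bs{0}$, the function $F$ is the maximum of the continuous functions $r(0),\ldots,r(N)$. It is also continuous at $\bs{0}$, by \eqref{eq:DW1} and the inequality $F \ge 1$. Hence $F$ attains its maximum at some point $\bs{p}$, and $\bs{p} \ne \bs{0}$ because $F(p,0,\ldots,0) \ge e^p > 1$. Let $m$ maximize the corresponding ratio $r(\cdot)$.

Suppose that $0 < p_i < p$ for some $i$. Keeping $m$ and the other coordinates fixed, we regard
\[
	\psi \ := \ \log r(m) \ = \ \log m! + \lambda - m\log\lambda + \log b(m)
\]
as a function of the $i$-th coordinate. Since $\psi \le \log F$, with equality at $\bs{p}$, this function has a local maximum at $p_i$. Now $b(m)$ is affine in the $i$-th coordinate. If $\gamma$ denotes its logarithmic derivative at $p_i$, then
\[
	0 \ = \ \psi'(p_i) \ = \ 1 - \frac{m}{\lambda} + \gamma
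\]
and thus
\[
	\psi''(p_i) \ = \ \frac{m}{\lambda^2} - \gamma^2
	\ = \ \frac{m - (m - \lambda)^2}{\lambda^2} .
\]
By Proposition~\ref{prop:location} this is strictly positive, which is impossible at a local maximum.

Consequently, all coordinates of $\bs{p}$ lie in $\{0,p\}$, that is, $Q = \Bin(n,p)$ for some $1 \le n \le N$. Proposition~\ref{prop:binomial} gives $F \le R(p)$ on $[0,p]^N$, and by Section~\ref{subsec:finite} this bound extends to infinite sequences.

Finally, $R_{n+1}(p)/R_n(p) = e^p (1 + 1/n)^{-n}$ decreases in $n$ to $e^{p-1} < 1$. So $R_n(p) = R(p)$ for the smallest $n$ with $(1 + 1/n)^n \ge e^p$. For this $n$, Proposition~\ref{prop:binomial} shows that $\Bin(n,p)$ attains the bound.
\end{proof}


\end{document}
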